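# Dimension-Free Shadow Tomography from Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Shadow tomography* is the task of estimating $M$ known observables on an unknown quantum state, all to accuracy $\varepsilon$, with failure probability at most $\delta$. Jeronimo, Huang and Liu, and independently Grewal, Pelecanos, Spilecki, Tang and Wright, showed that

$$O\!\left(\frac{\log(M)\log(M/\delta)}{\varepsilon^2}\right)$$

copies suffice in every dimension. We give a short proof of this theorem, with explicit constants. The only result it takes from quantum information theory is the ordinary data-processing inequality.

A four-line computation shows that the state guessed by the integral pretty-good measurement tends to pass the tests that the true state passes. Applying this to a random two-colouring of the real line gives the $\varepsilon^{-2}$ rate directly. Minimax and a median complete the proof.

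## 1 Introduction

Aaronson [Aar18] asked how many copies of a quantum state are needed to learn the acceptance probabilities of a long list of two-outcome measurements. Throughout, $\mathcal H$ is a finite-dimensional Hilbert space and $\mathcal D(\mathcal H)$ is its set of states. We are given *effects* $E_1,\dots,E_M$, that is, operators with $0\preceq E_j\preceq I$, and we write

$$\theta_j(\rho):=\operatorname{Tr}(E_j\rho).$$

Logarithms are natural, and $[k]=\{1,\dots,k\}$.

**Definition 1.1 (Shadow tomography).** A *$T$-copy strategy* is a finite-outcome POVM on $\mathcal H^{\otimes T}$ together with a rule that turns its outcome into a vector $\widehat\theta\in[0,1]^M$. It has accuracy $\varepsilon$ and failure probability $\delta$ if, for every $\rho\in\mathcal D(\mathcal H)$, on input $\rho^{\otimes T}$,

$$\mathbb P_\rho\Big[\max_{j\in[M]}|\widehat\theta_j-\theta_j(\rho)|>\varepsilon\Big]\le\delta .$$

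The POVM may be tailored to the list of effects, and its computational cost is not counted.

### 1.1 Our result

We reprove the main theorem of Jeronimo, Huang and Liu [JHL26] in the following form.

**Theorem 1.2.** *For every finite-dimensional $\mathcal H$, every list of $M\ge1$ effects, and all $0<\varepsilon\le1$ and $0<\delta<1$, there is a strategy with accuracy $\varepsilon$ and failure probability $\delta$ that uses $T=mNr$ copies, where*

$$m=\lceil 64/\varepsilon^2\rceil,\qquad N=\lceil 32\log(2M)\rceil,\qquad r=\lceil 8\log(M/\delta)\rceil. \tag{1}$$

Hence $T=O(\varepsilon^{-2}\log(M)\log(M/\delta))$, whatever the dimension. (When $M=1$, the $M$ in this expression must be read as $2M$, as in the estimates of [JHL26].) The strategy repeats one fixed POVM $r$ times and takes medians. As in both earlier proofs, that POVM comes from an existence argument.

### 1.2 Relation to previous work

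**Shadow tomography.** The bounds of [Aar18, BO24] are polylogarithmic in $M$ but grow with the dimension. The dimension-free bounds of [Sin25, COPW26] grow at least like $\sqrt M$. The bound in Theorem 1.2 is due to [JHL26] and, independently, [GPSTW26]. Li [Li26] has since given a polynomial-time algorithm for observables specified by circuits, at the cost of three more factors of $\log M$.

**The recovery-map proof.** Our starting point is [JHL26]. We take from it the measurement on a random number of copies, the entropy budget $\log(2M)$ of a label seen only by the analysis, and a minimax game in which the adversary also names an observable. We replace its two main components.

- Its key estimate rests on the universal recovery theorem of [JRSWW18], a specialization of that theorem to classical registers, a conversion from fidelity to trace distance, and a detailed-balance identity. Lemma 3.1 uses data processing and a resolvent identity instead.
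- That estimate controls only the bias. It leads to an $\varepsilon^{-4}$ bound, which a second, adaptive algorithm then improves to $\varepsilon^{-2}$. Proposition 3.2 controls the error itself, so there is no second algorithm.

**The average-case proof.** Grewal et al. [GPSTW26] show that a pretty-good measurement succeeds with constant probability outside a small exceptional part of the prior. They boost this to a full average-case theorem and apply minimax last. We need only one expectation to be at most $1/4$. Because we apply minimax before amplifying, there is no exceptional set to control, and amplification is the textbook median trick. This comparison relies on their introductory account. We have not compared their technical lemmas with ours, and individual steps may have counterparts there.

**Pretty-good measurement and entropy.** The integral form of the measurement is due to Beigi and Tomamichel [BT23] and is also used in [GPSTW26]. It coincides with the recovery measurement of [JHL26], by the spectral formula in Appendix C of that paper. Telescoping an entropy over the number of copies is familiar from de Finetti theorems [BH13]. The reweighting in Lemma 3.1 imitates the classical Donsker–Varadhan change of measure.

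**Random colouring and minimax.** Our colouring combines two standard devices: a randomly shifted grid (see [RR07]) and hashing cells to single bits [Cha02]. Harrow and Winter [HW12] earlier used minimax to pass from pretty-good measurements to worst-case guarantees.

### 1.3 Proof roadmap and organization

Section 2 defines a measurement that guesses a state drawn from a known finite ensemble. Section 3 shows that the guess predicts one observable well, even when the choice of observable depends on the hidden state. Section 4 removes the prior and amplifies the success probability.

Three standard results are used without proof: data processing, the minimax theorem, and Hoeffding's inequality. Each is stated where it is needed.

## 2 Finite ensembles and the measurement

### 2.1 The integral pretty-good measurement

For $B\succ0$ and Hermitian $R$, define

$$\Gamma_B(R):=\int_0^\infty (B+sI)^{-1}R\,(B+sI)^{-1}\,ds .$$

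The map $\Gamma_B$ is linear and preserves positivity. Also $\Gamma_B(B)=I$, because $\int_0^\infty b(b+s)^{-2}ds=1$ for $b>0$.

Let $\{(p_x,\sigma_x):x\in\mathcal X\}$ be a finite ensemble of invertible states, not necessarily distinct, on a finite-dimensional space $\mathcal K$. For $t\ge0$ put

$$B_t:=\sum_x p_x\sigma_x^{\otimes t},\qquad G_{y,t}:=\Gamma_{B_t}\big(p_y\sigma_y^{\otimes t}\big),$$

where $\sigma^{\otimes0}$ is the scalar $1$. By the properties above, $(G_{y,t})_{y\in\mathcal X}$ is a POVM on $\mathcal K^{\otimes t}$.

**Algorithm 1.** The input is $\sigma_X^{\otimes N}$, where $X\sim p$ is hidden.

1. Draw $t$ uniformly from $\{0,\dots,N-1\}$.
2. Apply $(G_{y,t})_y$ to the first $t$ factors and return the outcome $Y$.

### 2.2 The tangent inequality

The map $\Gamma_B$ is the derivative of the logarithm at $B$. We need the standard fact that the logarithm lies below its tangent.

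**Lemma 2.1.** *If $B\succ0$ and $B-R\succ0$, then $\log B-\log(B-R)\succeq\Gamma_B(R)$.*

*Proof.* Put $U=B+sI$ and $V=B-R+sI$. Two uses of the resolvent identity give

$$V^{-1}-U^{-1}=U^{-1}RU^{-1}+U^{-1}RV^{-1}RU^{-1}\succeq U^{-1}RU^{-1}.$$

Integrate over $s\ge0$, using $\log A=\int_0^\infty\big((1+s)^{-1}I-(A+sI)^{-1}\big)ds$ for $A\succ0$. ∎

## 3 Finite-prior analysis of the measurement

### 3.1 Transferring a test to the guess

For positive semidefinite $C,B$ with $\operatorname{supp}C\subseteq\operatorname{supp}B$, let

$$D(C\Vert B):=\operatorname{Tr}\,C(\log C-\log B),\qquad D(0\Vert B):=0 .$$

This quantity is additive over direct sums. The *data-processing inequality* [Lin75] states that

$$D(C\Vert B)\ge D(\Phi(C)\Vert\Phi(B))$$

for every quantum channel $\Phi$. The operators need not have trace one, since rescaling them affects both sides in the same way.

In the next lemma each state carries a label, and each label has a test. Think of $F_i$ as the event that test $i$ fails.

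**Lemma 3.1.** *For every map $a:\mathcal X\to[k]$ and all effects $F_1,\dots,F_k$ on $\mathcal K$, the output of Algorithm 1 satisfies*

$$\mathbb E\operatorname{Tr}\big(F_{a(X)}\sigma_Y\big)\le 2\,\mathbb E\operatorname{Tr}\big(F_{a(X)}\sigma_X\big)+\frac{2\log k}{N}.$$

*Proof.* Fix a label $i$ whose class $S=a^{-1}(i)$ has probability $q_i>0$. Write $f_x=\operatorname{Tr}(F_i\sigma_x)\in[0,1]$, and set

$$C_t=\sum_{x\in S}p_x\sigma_x^{\otimes t},\qquad C_t'=\sum_{x\in S}p_xf_x\sigma_x^{\otimes t},\qquad B_t'=\sum_{x\in\mathcal X}p_xf_x\sigma_x^{\otimes t}.$$

We run the test on one extra copy, halve the weight of failure in the second argument of $D$, and then forget the result:

$$
\begin{aligned}
D(C_{t+1}\Vert B_{t+1})
&\ge D(C_t-C_t'\Vert B_t-B_t')+D(C_t'\Vert B_t')\\
&= D(C_t-C_t'\Vert B_t-B_t')+D(C_t'\Vert \tfrac12B_t')-(\log2)\operatorname{Tr}C_t'\\
&\ge D(C_t\Vert B_t-\tfrac12B_t')-(\log2)\operatorname{Tr}C_t'\\
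&\ge D(C_t\Vert B_t)+\tfrac12\operatorname{Tr}\big(C_t\,\Gamma_{B_t}(B_t')\big)-(\log2)\operatorname{Tr}C_t'.
\end{aligned}\tag{2}
$$

The four lines are justified as follows.

1. Apply data processing to the channel that replaces the last factor by the outcome of measuring $\{I-F_i,F_i\}$ on it. This channel sends $B_{t+1}$ to $(B_t-B_t')\oplus B_t'$, and likewise for $C_{t+1}$.
2. Use the definition of $D$.
3. Apply data processing to the channel that discards the outcome, which adds the two blocks.
4. Apply Lemma 2.1 with $R=\frac12B_t'$, noting that $B_t-\frac12B_t'\succeq\frac12B_t\succ0$.

By linearity, $\Gamma_{B_t}(B_t')=\sum_yf_yG_{y,t}$. The two traces in the last line of (2) are therefore

$$\operatorname{Tr}\big(C_t\,\Gamma_{B_t}(B_t')\big)=\mathbb E[\mathbf 1_{X\in S}\,f_Y\mid t],\qquad \operatorname{Tr}C_t'=\mathbb E[\mathbf 1_{X\in S}\,f_X].$$

Average (2) over $t=0,\dots,N-1$, so that the relative entropies telescope. At one end, $D(C_0\Vert B_0)=q_i\log q_i$. At the other, $D(C_N\Vert B_N)\le0$, by Lemma 2.1 with $R=B_N-C_N\succeq0$. Thus

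$$\tfrac12\,\mathbb E[\mathbf 1_{X\in S}\,f_Y]-(\log2)\,\mathbb E[\mathbf 1_{X\in S}\,f_X]\le\frac{q_i\log(1/q_i)}{N}.$$

Sum over the labels, and use $\sum_iq_i\log(1/q_i)\le\log k$ and $\log2\le1$. ∎

### 3.2 Estimation by random colouring

From now on $m$ and $N$ are as in (1). Define the loss and the output alphabet by

$$\ell(u,v):=\min\{1,|u-v|/\varepsilon\},\qquad \mathcal Z:=\{0,\tfrac1m,\dots,1\}^M .$$

Cut the real line into half-open intervals of length $\varepsilon$, with a uniformly random offset, and colour each interval by an independent fair bit. Two points $u,v$ land in different intervals with probability $\ell(u,v)$. The resulting colouring $h:\mathbb R\to\{0,1\}$ therefore satisfies

$$\mathbb P_h[h(u)\ne h(v)]=\tfrac12\,\ell(u,v). \tag{3}$$

So a single bit of label can detect errors of size $\varepsilon$, however small $\varepsilon$ is.

**Proposition 3.2.** *Let $(\rho_x,j_x)_{x\in\mathcal X}$ be finitely many pairs, each consisting of an invertible state on $\mathcal H$ and an index in $[M]$. Let $X$ have any distribution $p$ on $\mathcal X$. There is a POVM with outcomes in $\mathcal Z$ whose outcome $Z$ on $\rho_X^{\otimes mN}$ satisfies*

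$$\mathbb E\,\ell\big(Z_{j_X},\theta_{j_X}(\rho_X)\big)\le\tfrac14 .$$

*Proof.* Run Algorithm 1 with $\sigma_x=\rho_x^{\otimes m}$. Given its output $Y$, sample

$$Z_j\sim\tfrac1m\operatorname{Bin}\big(m,\theta_j(\rho_Y)\big)\qquad\text{independently for } j\in[M].$$

This is classical post-processing, so the whole procedure is a POVM with outcomes in $\mathcal Z$. For the analysis, write $J=j_X$ and $\Theta=\theta_J(\rho_X)$, and let $W\sim\frac1m\operatorname{Bin}(m,\Theta)$ given $X$.

Fix a colouring $h$, and give $x$ the label

$$a(x)=\big(j_x,\;h(\theta_{j_x}(\rho_x))\big)\in[M]\times\{0,1\}.$$

The test for label $(j,b)$ measures $\{E_j,I-E_j\}$ on each of $m$ copies. It fails if the observed frequency of $E_j$ does not have colour $b$. On $\rho^{\otimes m}$ this frequency has law $\frac1m\operatorname{Bin}(m,\theta_j(\rho))$, so Lemma 3.1 reads

$$\mathbb P[h(Z_J)\ne h(\Theta)]\le2\,\mathbb P[h(W)\ne h(\Theta)]+\frac{2\log(2M)}N .$$

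The joint law of $(X,Z,W)$ does not depend on $h$. We may therefore average over $h$ using (3), which gives

$$\mathbb E\,\ell(Z_J,\Theta)\le2\,\mathbb E\,\ell(W,\Theta)+\frac{4\log(2M)}N\le\frac1{\varepsilon\sqrt m}+\frac{4\log(2M)}N\le\frac18+\frac18 .$$

The middle inequality uses $\mathbb E|W-\Theta|\le\big(\mathbb E(W-\Theta)^2\big)^{1/2}\le1/(2\sqrt m)$. ∎

## 4 Worst-case shadow tomography

### 4.1 Minimax over states and indices

We use the minimax theorem [Sio58] in this form: if $g(P,p)$ is affine in each argument, and the arguments range over nonempty compact convex subsets of finite-dimensional real vector spaces, then $\min_P\max_p g=\max_p\min_P g$.

**Proposition 4.1.** *There is one POVM on $\mathcal H^{\otimes mN}$, with outcome $Z\in\mathcal Z$, such that*

$$\mathbb P_\rho\big[|Z_j-\theta_j(\rho)|>\varepsilon\big]\le\tfrac14\qquad\text{for all }\rho\in\mathcal D(\mathcal H)\text{ and }j\in[M].$$

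*Proof.* The POVMs $P=(P_z)_{z\in\mathcal Z}$ on $\mathcal H^{\otimes mN}$ form a compact convex set. The expected loss

$$L(P;\rho,j):=\sum_{z\in\mathcal Z}\operatorname{Tr}\big(P_z\rho^{\otimes mN}\big)\,\ell\big(z_j,\theta_j(\rho)\big)$$

is affine in $P$ and continuous in $\rho$. It is at least the probability in the statement.

For any finite family of pairs $(\rho_x,j_x)$ with invertible $\rho_x$, minimax and Proposition 3.2 give

$$\min_P\max_xL(P;\rho_x,j_x)=\max_p\min_P\sum_xp_xL(P;\rho_x,j_x)\le\tfrac14 .$$

Hence the closed sets $\{P:L(P;\rho,j)\le\frac14\}$, indexed by invertible $\rho$ and $j\in[M]$, have the finite intersection property. By compactness, some $P$ belongs to all of them. Invertible states are dense in $\mathcal D(\mathcal H)$, so this $P$ has $L(P;\rho,j)\le\frac14$ for every $\rho$ and $j$. ∎

### 4.2 Independent repetition

*Proof of Theorem 1.2.* Apply the POVM of Proposition 4.1 to $r$ disjoint batches of $mN$ copies. Let $\widehat\theta_j$ be a median of the $j$-th coordinates of the $r$ outcomes.

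Fix $\rho$ and $j$. If $|\widehat\theta_j-\theta_j(\rho)|>\varepsilon$, then at least $r/2$ batches err by more than $\varepsilon$ in coordinate $j$. These errors are independent, and each has probability at most $1/4$.

Hoeffding's inequality [Hoe63] says that an average of $r$ independent $[0,1]$-valued variables exceeds its mean by at least $\lambda>0$ with probability at most $e^{-2r\lambda^2}$. Taking $\lambda=1/4$ gives

$$\mathbb P_\rho\big[|\widehat\theta_j-\theta_j(\rho)|>\varepsilon\big]\le e^{-r/8}\le\delta/M .$$

A union bound over $j$ finishes the proof. ∎
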